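# Weakly Convex Regularization and Insertion of Functions in $L_p$

Claude

*Autonomous unpublished manuscript*

Let $E=L_p(\mu)$, $1<p<\infty$, and $\gamma_t(x)=\|x\|^p/(pt^{p-1})$. We show that the Lasry–Lions regularization theorem and Ilmanen's insertion lemma hold in $E$ for Ivanov's classes of weakly convex and weakly concave functions, up to a factor $\tau>0$ in the parameter that depends only on $p$. Namely, if $f\le g$, where $f$ is convolutionally weakly convex and $g$ is convolutionally weakly concave with respect to $\gamma_t$, then some function between $f$ and $g$ is both weakly convex and weakly concave with respect to $\gamma_{\tau t}$. Every uniformly continuous function on $E$ is a uniform limit of such functions as $t\to+0$, and the order of approximation of Lipschitz functions is optimal. We deduce an extension theorem for jets, and the existence of differentiable short-time solutions of the associated Hamilton–Jacobi equation for initial data uniformly close to any given Lipschitz function.

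Keywords: Weak convexity, infimal convolution, Lasry–Lions regularization, Ilmanen's lemma, Lebesgue spaces

2020 Mathematics Subject Classification: 41A65, 49J52, 52A01, 46E30

## 1. Weakly convex and weakly concave functions

Throughout, $E=L_p(\Omega,\mu)$ is a real Lebesgue space over an arbitrary measure space, $1<p<\infty$, $q=p/(p-1)$, and

$$\gamma(x)=\frac{\|x\|^p}{p},\qquad \gamma_t(x)=t\gamma\Big(\frac xt\Big)=t^{1-p}\gamma(x),\quad t>0.$$

We use the same symbols for the corresponding functions of a real variable.

For a function $f:E\to\overline{\mathbb R}$ we write $\operatorname{dom}f$ for the set where it is finite, and we put $f_-(x)=-f(-x)$. Moreau's inf- and sup-convolutions [12] of $f$ with $\gamma_t$ are

$$(f\boxplus\gamma_t)(x)=\inf_{y\in E}\big(f(y)+\gamma_t(x-y)\big),\qquad (f\boxminus\gamma_t)(x)=\sup_{y\in E}\big(f(y)-\gamma_t(y-x)\big).$$

Repeated convolutions are read from left to right. Convexity gives $\gamma_s\boxplus\gamma_t=\gamma_{s+t}$.

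The following two classes of functions $f:E\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$ are taken from Ivanov [6], [7].

The class $\mathcal{CWC}(\gamma_t)$ of *convolutionally weakly convex* functions consists of the suprema of families of functions $x\mapsto c-\gamma_t(b-x)$. By [7, Lemma 1.1] it is characterized by the equality $f=f\boxplus\gamma_t\boxminus\gamma_t$.

The class $\mathcal{WC}(\gamma_t)$ of *weakly convex* functions consists of the lower semicontinuous $f$ with $\operatorname{dom}(f\boxplus\gamma_t)\neq\emptyset$ that have the following property. If $x\in\operatorname{dom}f$, $v\in E$, and the equality

$$(f\boxplus\gamma_s)(x+sv)=f(x)+s\gamma(v)$$

holds for some $s>0$, then it holds for $s=t$.

The *weakly concave* counterparts $\mathcal{CWC}_-(\gamma_t)$ and $\mathcal{WC}_-(\gamma_t)$ are the images of these classes under $f\mapsto f_-$.

These definitions make sense for other kernels. The next proposition holds for any kernel that grows superlinearly and is bounded and uniformly convex on balls. In particular, it holds for every power of the norm of $E$ with exponent greater than $1$.

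**Proposition 1.1** ([7, Theorem 4.3, Proposition 3.2, Lemma 5.2]).

(i) $\mathcal{CWC}(\gamma_t)\cap\mathcal{CWC}_-(\gamma_t)=\mathcal{WC}(\gamma_t)\cap\mathcal{WC}_-(\gamma_t)$.

(ii) *If $f\in\mathcal{WC}(\gamma_t)$ and $0<s<t$, then the infimum defining $(f\boxplus\gamma_s)(x)$ is attained at exactly one point, which depends continuously on $x$.*

(iii) *If $f$ is lower semicontinuous and $\operatorname{dom}(f\boxplus\gamma_t)\ne\emptyset$ for some $t$, then $f\boxplus\gamma_s\to f$ pointwise as $s\to+0$.*

## 2. Regularization and insertion

For $p=2$ the class in Proposition 1.1(i) consists of the functions whose derivative is Lipschitz with constant $1/t$. Two classical results show that it is large. By the theorem of Lasry and Lions [10], extended by Attouch and Azé [1], it contains the double envelopes $f\boxplus\gamma_{2t}\boxminus\gamma_t$, which approximate $f$. By Ilmanen's lemma [5], in the form proved by Bernard [2], a member of the class can be inserted between a semiconvex function and a semiconcave function above it, when both have parameter $t$.

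Smooth regularization in Banach spaces was studied by Strömberg [13] and Cepedello Boiso [3]. Kryštof [9] extended Ilmanen's lemma to semiconvexity with a general modulus. Johanis [8] used an insertion theorem of this kind to approximate Lipschitz functions on superreflexive spaces by functions with Hölder derivative.

For $p\ne2$, however, smoothness does not give the properties in Proposition 1.1. Already on the real line, $\cos x$ for $p>2$ and $x-|x|^p$ for $p<2$ belong to $\mathcal{WC}(\gamma_t)\cap\mathcal{WC}_-(\gamma_t)$ for no $t$, as Lemma 3.1 below shows at $x=0$.

Ivanov [7] examined the Hilbert space argument itself. He showed that its key step works exactly for weakly convex functions, and that a sup-convolution need not be weakly convex. This leaves the question of whether there are enough weakly convex functions to approximate an arbitrary uniformly continuous function. We answer it affirmatively for $L_p$. We know of no earlier result of this kind for an infinite-dimensional space that is not isomorphic to a Hilbert space.

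## 3. Pinched functions

We call $h:E\to\mathbb R$ *$t$-pinched* if for every $x\in E$ there is a vector $v=v(x)\in E$ such that

$$-t\Big(\gamma\big(v-\tfrac et\big)-\gamma(v)\Big)\le h(x+e)-h(x)\le t\Big(\gamma\big(v+\tfrac et\big)-\gamma(v)\Big),\quad\forall e\in E. \tag{1}$$

In this case $h$ is Fréchet differentiable with $h'(x)=\gamma'(v)=|v|^{p-2}v$. The function $h_-$ is then $t$-pinched too. By convexity of $\gamma$, condition (1) persists when $t$ decreases.

**Lemma 3.1.** *A function $h$ is $t$-pinched if and only if $h\in\mathcal{WC}(\gamma_t)\cap\mathcal{WC}_-(\gamma_t)$. Such a function is continuously differentiable.*

For a $C^2$ function on $\ell_p^n$, condition (1) implies

$$|h''(x)[e,e]|\le\frac{p-1}{t}\sum_i|\partial_ih(x)|^{2-q}e_i^2$$

at points where the partial derivatives are nonzero. So the curvature allowed in each coordinate depends on the slope in that coordinate. The double envelope averages slopes and curvatures separately and loses this relation.

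We restore it by two devices. We add a variable $r\ge0$, which selects a scale of smoothing in each coordinate. For $p>2$ we also add a rapidly oscillating term to the kernel, an idea borrowed from convex integration [4].

## 4. Main results

**Theorem 4.1.** *There is a number $\tau\in(0,1)$, depending only on $p$, with the following property. For each $t>0$ and each $f:E\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}(f\boxplus\gamma_{2t})\neq\emptyset$ one can define a function*

$$R_tf\in\mathcal{WC}(\gamma_{\tau t})\cap\mathcal{WC}_-(\gamma_{\tau t})$$

*such that*

$$f\boxplus\gamma_{2t}\boxminus\gamma_t\ \le\ R_tf\ \le\ f\boxplus\gamma_t. \tag{2}$$

*The operator $R_t$ preserves order and commutes with the addition of constants.*

In what follows $\tau$ and $R_t$ are as in Theorem 4.1.

**Theorem 4.2.** *If $f\in\mathcal{CWC}(\gamma_t)$, $g\in\mathcal{CWC}_-(\gamma_t)$ and $f\le g$, then $f\le h\le g$ for some $h\in\mathcal{WC}(\gamma_{\tau t})\cap\mathcal{WC}_-(\gamma_{\tau t})$.*

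**Theorem 4.3.** *Let $f:E\to\mathbb R\cup\{+\infty\}$.*

(i) *If $f$ is lower semicontinuous and $\operatorname{dom}(f\boxplus\gamma_{2t_1})\ne\emptyset$ for some $t_1>0$, then $R_tf\to f$ pointwise as $t\to+0$. For $t\le t_1$ the functions $R_tf$ and $f$ have the same infimum and the same minimizers.*

(ii) *If $f$ is real-valued and uniformly continuous, then $R_tf\to f$ uniformly on $E$. If $f$ is Lipschitz with constant $\ell$, then $0\le f-R_tf\le 2t\ell^q/q$.*

(iii) *Let $f$ be real-valued and uniformly continuous, and let $\tilde\gamma(x)=\|x\|^{\tilde p}/\tilde p$ with $1<\tilde p\le p$. Then each $R_tf$ belongs to $\mathcal{WC}(\tilde\gamma_s)\cap\mathcal{WC}_-(\tilde\gamma_s)$ for some $s>0$.*

For $p\ge2$, part (iii) covers the Moreau–Yosida kernel $\frac12\|x\|^2$. We make no claim for $\tilde p>p$.

The order of approximation in (ii) cannot be improved if $E\ne\{0\}$. Indeed, for $f(x)=-\|x\|$ we have $(f\boxplus\gamma_t\boxminus\gamma_t)(0)=-t/q$. Convolutions do not increase uniform distances, so $\sup|f-h|\ge t/(2q)$ for every $h\in\mathcal{CWC}(\gamma_t)$.

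The next result is an $L_p$ counterpart of the Hilbert space extension theorem of Wells [14] and Le Gruyer [11].

**Corollary 4.4.** *Let $\emptyset\ne X\subset E$, $f:X\to\mathbb R$, and let vectors $v_x\in E$ be given for $x\in X$. Consider extensions $h$ of $f$ to $E$ with $h'(x)=\gamma'(v_x)$ on $X$. The condition*

$$f(x)-f(y)+t\gamma(v_x)+t\gamma(v_y)\le\gamma_{2t}(x-y+tv_x+tv_y),\quad\forall x,y\in X, \tag{3}$$

*is necessary for the existence of a $t$-pinched extension and sufficient for the existence of a $\tau t$-pinched one.*

**Corollary 4.5.** *Let $f:E\to\mathbb R$ be Lipschitz with constant $\ell>0$, and let $\varepsilon>0$. There is a function $h$ with $0\le f-h\le\varepsilon$ such that the problem*

$$\partial_su+\tfrac1q\|\partial_xu\|_{L_q}^q=0,\qquad u(0,\cdot)=h,$$

*has an everywhere Fréchet differentiable solution on $\{(s,x):|s|<\tau q\varepsilon/(2\ell^q),\ x\in E\}$.*

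**Example 4.6.** The double envelope itself cannot serve as $R_t$, as we see by adapting [7, Example 4.5]. Let $E=\ell_p^2$ with $p>2$. Let $f=0$ at the points $\pm(1,1)$ and $f=+\infty$ elsewhere. The function $g=f\boxplus\gamma_t$ is even, and

$$g(z,-z)=g(0)+(p-1)t^{1-p}z^2+o(z^2),\quad z\to0.$$

Hence for $0<s<t$ the function $g-\gamma_s$ attains its maximum at two opposite nonzero points. So $f\boxplus\gamma_t\boxminus\gamma_s$ is not differentiable at $0$.

## 5. Proofs

Put $\Delta(v_1,v_2)=\gamma(v_1)+\gamma(v_2)-2\gamma\big(\frac{v_1+v_2}2\big)$. By uniform convexity, on bounded sets $\Delta(v_1,v_2)\to0$ implies $\|v_1-v_2\|\to0$.

**Lemma 5.1.** (i) *Suppose that the right inequality in* (1) *holds for all $e$ in a dense subspace. Suppose that $h(x)-h(x+e)\le B$ for all such $e$ with $\|e\|\le2t$. Then $\|v\|$ is bounded in terms of $p,t,B$.*

(ii) *Let $h_2\le h_1$ on $E$. Suppose that $(h_1,x_1,v_1)$ satisfies the right inequality in* (1) *and $(h_2,x_2,v_2)$ satisfies the left one. If $\|v_1\|,\|v_2\|\le V$ and $\|x_1-x_2\|\le1$, then*

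$$t\Delta(v_1,v_2)\le h_1(x_1)-h_2(x_2)+C(p,t,V)\|x_1-x_2\|.$$

**Proof.** (i) For $v\ne0$ let $e\to-tv/\|v\|$. We get $\|v\|^p-\big|\|v\|-1\big|^p\le pB/t$, which bounds $\|v\|$.

(ii) Put $z=x_1+t(v_2-v_1)/2$ and $m=(v_1+v_2)/2$. Then

$$h_2(x_2)+t\gamma(v_2)-t\gamma\big(m+\tfrac{x_2-x_1}{t}\big)\le h_2(z)\le h_1(z)\le h_1(x_1)+t\gamma(m)-t\gamma(v_1).$$

It remains to use that $\gamma$ is Lipschitz on bounded sets. □

**Proof of Lemma 3.1.** By (1), a $t$-pinched function belongs to $\mathcal{CWC}(\gamma_t)\cap\mathcal{CWC}_-(\gamma_t)$, and Proposition 1.1(i) applies.

Conversely, let $h$ belong to this intersection and fix $x$. For each $k\in\mathbb N$ there are $v_k$ and $v_k'$ for which, respectively, the right and the left inequality in (1) hold with an error of at most $1/k$. Taking $e=t(v_l'-v_k)/2$, we get $t\Delta(v_k,v_l')\le1/k+1/l$. Since $\Delta$ tends to infinity with either argument when the other is fixed, both sequences are bounded. So they converge to a common limit, which satisfies (1).

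Finally, Lemma 5.1 shows that $v(x)$, and hence $h'(x)$, is continuous. □

We now construct two kernels of real variables. For $s,x,y\in\mathbb R$ and $r\ge0$ put

$$N(s,r)=r+\sqrt{s^2+r^2},\qquad \kappa=N^p,\qquad \varrho=\sqrt{(y-x)^2+r^2},$$

$$L(x,y,r)=M\varrho^p+P(x,y,r).$$

The number $M\ge4^p+2$ and the function $P$ are chosen below. We write $w=(y,r)$ and denote partial derivatives by subscripts. We call $P$ *admissible* if it is smooth for $r>0$, vanishes for $|y-x|\ge r$, and satisfies $|D_w^kP|\le r^{p-k}$ for $r>0$ and $k=0,1,2$.

For admissible $P$ the function $L$ is continuous for $r\ge0$. Since $N(y-a,r)\le2(|x-a|+\varrho)$, we have

$$\kappa(y-a,r)-L(x,y,r)\le4^p|x-a|^p-\varrho^p. \tag{4}$$

Differentiation and homogeneity give, for $r>0$,

$$|\kappa_s|\le pN^{p-1}\le\kappa_r,\qquad \kappa_{ss}>0,\qquad |D^2\kappa|\le CN^{p-2}. \tag{5}$$

From now on $C$ and $c$ denote positive constants that depend only on $p$.

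**Lemma 5.2.** *One can choose $M=M(p)$ so that the following holds for every admissible $P$. Let $r>0$, $\eta>0$, and let $\langle\cdot\rangle$ denote a convex combination over finitely many $a\in\mathbb R$. If*

$$L_y(x,y,r)=\langle\kappa_s(y-a,r)\rangle,\qquad L_r(x,y,r)=\langle\kappa_r(y-a,r)\rangle+\frac\eta r, \tag{6}$$

*then*

$$|y-x|\le r,\qquad \eta\le Cr^p,\qquad D_w^2L-\langle D^2\kappa(y-a,r)\rangle\ge r^{p-2}\,\mathrm{Id}. \tag{7}$$

**Proof.** By (5) and (6), $|L_y|\le L_r$. If $|y-x|>r$, then $P$ vanishes near the point, and $|L_y|>L_r$. Hence $|y-x|\le r$ and $r\le\varrho\le\sqrt2\,r$. Therefore, with constants independent of $M$,

$$p\langle N^{p-1}\rangle+\frac\eta r\le L_r\le CMr^{p-1},\qquad D_w^2L\ge(cM-1)r^{p-2}\,\mathrm{Id}.$$

If $p\le2$, then $\langle N^{p-2}\rangle\le r^{p-2}$, because $N\ge r$. If $p>2$, Jensen's inequality gives $\langle N^{p-2}\rangle\le CM^{(p-2)/(p-1)}r^{p-2}$. In both cases $|\langle D^2\kappa\rangle|\le CM^\nu r^{p-2}$ with $\nu=\nu(p)<1$. So (7) holds once $M$ is fixed large enough. □

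We fix this $M$.

**Lemma 5.3.** *There are numbers $T>\sigma>0$, $\theta\in(0,\frac12)$ and $\varepsilon\in(0,1)$, depending only on $p$, with the following property. Let $P$ be admissible and*

$$|P|\le\varepsilon r^p,\qquad P=0\ \text{ for }\ |y-x|\ge2\theta r. \tag{8}$$

*Then for all $x,a\in\mathbb R$*

$$\max_{y\in\mathbb R,\ r\ge0}\big(\kappa(y-a,r)-L(x,y,r)\big)=\gamma_\sigma(x-a). \tag{9}$$

*Moreover, for all $x,b\in\mathbb R$ there are $y\in\mathbb R$ and $r\ge0$ such that*

$$\kappa(y-a,r)-L(x,y,r)\ge\gamma_{T+\sigma}(b-a)-\gamma_T(b-x),\quad\forall a\in\mathbb R. \tag{10}$$

**Proof.** Put $k(s,z,r)=\kappa(s+z,r)-M(z^2+r^2)^{p/2}$, where $s$ stands for $x-a$ and $z$ for $y-x$. By (4), symmetry and homogeneity,

$$\max_{z\in\mathbb R,\ r\ge0}k(s,z,r)=K|s|^p$$

for a constant $K$. Since $k(1,0,r)=1+pr+o(r)$, we have $K>1$. Define $\sigma$ by $\gamma_\sigma(s)=K|s|^p$.

Let $(z_0,r_0)$ be a maximizer for $s=1$. If $r_0=0$, then $1+z_0\ne0$ and $k_r(1,z_0,0)>0$, which is impossible. So $r_0>0$. For any $s$ the point $(z_0s,r_0|s|)$ is a maximizer.

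We claim that $k(s,0,1)<K|s|^p$ for every $s$. In case of equality, $(0,1)$ is a maximizer, so $\kappa_s(s,1)=0$ and $s=0$. But $k(0,0,1)=2^p-M<0$. This proves the claim.

Since $K>1$, the difference $K|s|^p-k(s,z,1)$ tends to $+\infty$ as $|s|\to\infty$, uniformly for $|z|\le1$. By compactness and homogeneity there are $\theta\in(0,\frac12)$ and $\varepsilon\in(0,1)$ such that

$$k(s,z,r)\le K|s|^p-2\varepsilon r^p\quad\text{whenever }|z|\le2\theta r.$$

So a function $P$ satisfying (8) does not raise the maximum, and it vanishes at the maximizers found above. This proves (9).

Next put $\omega(e)=e^2(1+|e|)^{p-2}$ and $\varphi(s)=k(s,z_0,r_0)$. We have $\varphi(s)\le K|s|^p$ with equality at $s=1$, so $\varphi(1)=K$ and $\varphi'(1)=Kp$. Also $\varphi''>0$, and $\varphi(s)/|s|^p\to1$ as $|s|\to\infty$. Hence

$$\varphi(1+e)\ge K+Kpe+c\,\omega(e),\quad\forall e\in\mathbb R.$$

On the other hand, $|1+e|^p\le1+pe+C\omega(e)$, and $\lambda\omega(e/\lambda)\le\lambda^{1-\min\{p,2\}}\omega(e)$ for $\lambda\ge1$. So we can fix $\lambda>2$ such that $K\lambda^{1-p}\le1$ and

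$$\varphi(1+e)\ge\lambda K\Big|1+\frac e\lambda\Big|^p-(\lambda-1)K,\quad\forall e\in\mathbb R. \tag{11}$$

Let $T=(\lambda-1)\sigma$. Given $x$ and $b$, put

$$s_0=\frac{b-x}{\lambda-1},\qquad y=x+z_0s_0,\qquad r=r_0|s_0|.$$

Then $P(x,y,r)=0$. For $s_0=1$, inequality (10) is (11) with $1+e=x-a$. The case $s_0\neq0$ follows by homogeneity and symmetry. For $s_0=0$, inequality (10) follows from $K\lambda^{1-p}\le1$. □

Let $Q=\{(x,y,r):|y-x|\le r,\ r>0\}$, and let $\nabla$ be the gradient in all three variables.

**Lemma 5.4.** *There is an admissible $P$ satisfying* (8) *such that on $Q$*

$$|L_x|\le Cr^{p-1},\qquad|\nabla L_x|\le Cr^{p-2}, \tag{12}$$

*and, if $p>2$,*

$$|\nabla L_x|\le C|L_x|^\alpha,\quad\text{where }\alpha=\frac{p-2}{p-1}. \tag{13}$$

**Proof.** For $p\le2$ take $P=0$. Let $p>2$. In this proof $s=(x-y)/r$, so that

$$\partial_x(M\varrho^p)=r^{p-1}g(s),\qquad g(s)=Mps(1+s^2)^{p/2-1}.$$

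We shall replace $g$, near its zero, by a difference of two nonnegative oscillating functions with zero product.

Call a smooth function $\Phi$ on $Q$ *tame* if it is nonnegative and bounded and $r|\nabla\Phi|\le\mathrm{const}\cdot\Phi^\alpha$. Finite sums and products of tame functions are tame.

Let $\vartheta$ be the smooth function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ for $0<u<1$. As $\alpha<1$, we have $|\vartheta'|\le C\min\{\vartheta,1-\vartheta\}^\alpha$. Put

$$c_\pm(s)=\vartheta(\pm4s/\theta-1),\qquad c_0=(1-c_+)(1-c_-),\qquad \zeta(s)=\vartheta(2|s|/\theta-1),$$

$$g_+=c_+g+c_0\,(2g(1)+g),\qquad g_-=-c_-g+2g(1)\,c_0.$$

Then $c_-+c_0+c_+=1$, so $g=g_+-g_-$. The functions $g_\pm$, $\zeta$ and $1-\zeta$ are tame. Also $g_+g_-=0$ for $|s|\ge\theta/2$.

The function $\chi(u)=\vartheta(u+1)(1-\vartheta(u))$ is supported in $[-1,1]$, and its integer translates sum to $1$. For a parameter $m\ge1$ define

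$$\beta_\pm(u)=16\sum_{k\in\mathbb Z}\chi\big(16(u-k)-8\pm1\big),\qquad b_\pm(x,r)=\sum_{j\in\mathbb Z}\chi(\log_2r-j)\,\beta_\pm(m2^{-j}x).$$

The functions $\beta_\pm$ have period $1$ and mean value $1$, and $\beta_+\beta_-=0$. Both are supported in $[\frac38,\frac58]+\mathbb Z$, and this set never contains both $u$ and $2u$. For each $r$ at most two consecutive indices $j$ contribute to $b_\pm$, and for them $r/2<2^j<2r$. Hence $b_+b_-=0$, and $b_\pm$ are tame with constants depending on $m$.

It follows that the functions

$$G_\pm=g_\pm\,\big(\zeta+(1-\zeta)b_\pm\big)$$

are tame and that $G_+G_-=0$. Define

$$P_0(x,y,r)=\int_{-\infty}^x r^{p-1}(G_+-G_--g)(x',y,r)\,dx',\qquad I(y,r)=P_0(+\infty,y,r),$$

$$P=P_0-I\,\vartheta(s/\theta-1).$$

The integrand vanishes for $|x'-y|\ge\theta r$. So $P=0$ for $s\le-\theta$ and for $s\ge2\theta$. We put $P=0$ for $r=0$.

Locally, the integrand is a sum of a bounded number of terms

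$$\psi(x'-y,r)\big(\beta_\pm(m2^{-j}x')-1\big),\qquad \psi(z,r)=\pm r^{p-1}\chi(\log_2r-j)\,\big((1-\zeta)g_\pm\big)(z/r).$$

Here $\psi$ is supported in $|z|\le\theta r$, and $|D^k\psi|\le Cr^{p-1-k}$ for $k\le3$. The oscillating factor does not depend on $w$, and it has a primitive in $x'$ bounded by $C2^j/m\le Cr/m$. Differentiating in $w$ and then integrating by parts once, we obtain

$$|D_w^kP_0|+|D_w^kI|+|D_w^kP|\le\frac Cm\,r^{p-k},\quad k=0,1,2,$$

with $C$ independent of $m$. So for large $m$ the function $P$ is admissible and satisfies (8).

Finally,

$$G:=r^{1-p}L_x=G_+-G_--\frac{I}{\theta r^p}\,\vartheta'(s/\theta-1).$$

For $\theta\le s\le2\theta$ we have $G\ge g(\theta)-C/m$. We fix $m=m(p)$ so large that also $G\ge g(\theta)/2$ there. In the rest of $Q$ we have $G=G_+-G_-$ and $|G|=G_++G_-$. Thus $|G|\le C$ and $r|\nabla G|\le C|G|^\alpha$ on all of $Q$. Since $L_x=r^{p-1}G$, we get

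$$|\nabla L_x|\le Cr^{p-2}|G|^\alpha=C|L_x|^\alpha,$$

and (12), (13) follow. □

We fix this $P$. The next lemma is standard.

**Lemma 5.5.** *Let $J$ be a smooth function with compact superlevel sets on a nonempty open convex subset of $\mathbb R^d$. If the Hessian of $J$ is negative definite at every critical point, then the global maximizer of $J$ is its only critical point.*

**Proof.** Each ascending gradient trajectory stays in a compact set and accumulates at a critical point. That point is attracting, so the trajectory converges to it. The basins of attraction are open and disjoint, and they cover a connected set. So there is only one basin. □

Let $S\subset E$ be the dense subspace of simple functions. For a finite nonempty set $A\subset S$ and a function $F:A\to\mathbb R$ define, for $x\in S$,

$$h_A(x)=\sup_{y,r\in S,\ r\ge0}\ \min_{a\in A}\Big(F(a)+\int_\Omega\big(\kappa(y-a,r)-L(x,y,r)\big)\,d\mu\Big). \tag{14}$$

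By (9), $h_A$ is finite.

**Lemma 5.6.** *There is $t_0=t_0(p)\in(0,\sigma]$ with the following property. For all $A$, $F$ and $x\in S$ there is $v\in S$ such that $h_A$ satisfies* (1) *with $t=t_0$ for all $e\in S$.*

**Proof.** *Step 1: a smooth finite-dimensional problem.* Let $\Omega_1,\dots,\Omega_n$ be disjoint sets with measures $\mu_i\in(0,\infty)$. Assume that each $a\in A$ equals a constant $a_i$ on $\Omega_i$ and vanishes outside $\Omega_0=\bigcup_i\Omega_i$. We identify such step functions with vectors in $\mathbb R^n$.

For $0<\eta\le1$, $x\in\mathbb R^n$ and $w=(y_i,r_i)_{i=1}^n$ with all $r_i>0$ put

$$U_a(w)=F(a)+\sum_i\mu_i\kappa(y_i-a_i,r_i),$$

$$J(x,w)=-\eta\log\sum_{a\in A}e^{-U_a(w)/\eta}-\sum_i\mu_iL(x_i,y_i,r_i)+\eta\sum_i\mu_i\log r_i.$$

The first term lies between $\min_aU_a-\eta\log|A|$ and $\min_aU_a$. By (4), the function $J(x,\cdot)$ has compact superlevel sets. Put $u_\eta(x)=\max_wJ(x,w)$. The choice $y=x$, $r_i=1$ and inequality (4) give

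$$-B\le u_\eta(x)\le B+8^p\|x\|^p, \tag{15}$$

where $B$ does not depend on $x$ or $\eta$.

Let $\langle\cdot\rangle$ be the average over $A$ with weights proportional to $e^{-U_a(w)/\eta}$. The first term of $J$ has gradient $\langle DU_a\rangle$. Its Hessian is $\langle D^2U_a\rangle$ minus $\eta^{-1}$ times the covariance matrix of $DU_a$, and so it is at most $\langle D^2U_a\rangle$.

Thus $w$ is a critical point of $J(x,\cdot)$ exactly when (6) holds in every coordinate. At such a point Lemma 5.2 gives $(x_i,y_i,r_i)\in Q$, $\eta\le Cr_i^p$, and

$$D_w^2J[w',w']\le-\sum_i\mu_ir_i^{p-2}|w_i'|^2. \tag{16}$$

By Lemma 5.5 the critical point $w(x)$ is unique. By the implicit function theorem it depends smoothly on $x$.

Evaluating the derivatives of $L$ at $(x_i,w_i(x))$, we get $\partial_iu_\eta(x)=\mu_i\xi_i(x)$ with $\xi_i(x)=-L_x$, and

$$D^2u_\eta(x)[e,e]=-\sum_i\mu_iL_{xx}e_i^2+\max_{w'}\Big(D_w^2J[w',w']-2\sum_i\mu_ie_i\,D_wL_x\cdot w_i'\Big).$$

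By (16) the maximum lies between $0$ and $\sum_i\mu_ir_i^{2-p}|D_wL_x|^2e_i^2$. Together with (12) this yields

$$|D^2u_\eta(x)[e,e]|\le C\sum_i\mu_i\,|\nabla L_x(x_i,w_i(x))|\,e_i^2. \tag{17}$$

*Step 2: the function $u_\eta$ is pinched.* For $0<\delta\le\eta^{1/p}$ put

$$\phi(s)=\frac1p(s^2+\delta^2)^{p/2},\qquad \Gamma(v)=\sum_i\mu_i\phi(v_i).$$

We claim that for all $x$, $i$ and $s$

$$\xi_i(x)=\phi'(s)\quad\Longrightarrow\quad|\nabla L_x(x_i,w_i(x))|\le C\phi''(s). \tag{18}$$

Write $d=\sqrt{s^2+\delta^2}$. Then $|L_x|=|s|d^{p-2}$ and $\phi''(s)\ge\min\{1,p-1\}\,d^{p-2}$.

If $p>2$, then $|L_x|^\alpha\le d^{p-2}$, and (18) follows from (13).

If $p\le2$, then by (12) it suffices to show that $d\le Cr_i$. For $|s|\ge\delta$ this follows from $d^{p-1}\le\sqrt2\,|L_x|\le Cr_i^{p-1}$. For $|s|<\delta$ it follows from $d\le\sqrt2\,\eta^{1/p}\le Cr_i$. This proves (18).

Fix $x$ and define $v^\delta$ by $\phi'(v_i^\delta)=\xi_i(x)$. Consider the two functions

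$$\Psi_\pm(e)=t_0\,\Gamma\Big(v^\delta\pm\frac e{t_0}\Big)\mp u_\eta(x+e),\quad e\in\mathbb R^n.$$

A point $e$ is critical for $\Psi_\pm$ exactly when $\xi_i(x+e)=\phi'(v_i^\delta\pm e_i/t_0)$ for all $i$. In particular, $e=0$ is critical.

Choose $t_0\in(0,\sigma]$ sufficiently small in terms of $p$ alone. By (17) and (18), the Hessian of $\Psi_\pm$ is then positive definite at every critical point. By (15) and the inequality $\Gamma\ge\gamma$, the sublevel sets of $\Psi_\pm$ are compact. Lemma 5.5 gives $\Psi_\pm(e)\ge\Psi_\pm(0)$ for all $e$.

Letting $\delta\to0$, we find that $u_\eta$ satisfies (1) on $\mathbb R^n$ with $t=t_0$ and with the vector $v^\eta$ given by $\gamma'(v_i^\eta)=\xi_i(x)$.

*Step 3: passage to $S$.* Fix $x\in S$. Choose the sets $\Omega_i$ so that $x$, like the elements of $A$, is constant on each of them and vanishes outside $\Omega_0$.

Suppose that the partition of $\Omega_0$ is refined. Viewed as a pair of step functions, $w(x)$ still satisfies (6) with the same weights. So it is the unique critical point of the refined problem. Hence neither $u_\eta(x)$ nor $v^\eta$ changes under refinement.

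By (4), the maximizers $w(x)$ remain bounded as $\eta\to0$. Using continuity at $r=0$, we see that $u_\eta(x)$ tends to the supremum in (14) taken over the step functions $y,r$ of the given partition. By invariance under refinement, this is also the supremum over all simple $y,r$ supported in $\Omega_0$.

Outside $\Omega_0$ all $a\in A$ vanish, so that part of the maximization in (14) separates and is evaluated by (9). Thus $u_\eta(x)\to h_A(x)$. Moreover, if $e',e''\in S$ are supported in $\Omega_0$ and in $\Omega\setminus\Omega_0$ respectively, then

$$h_A(x+e'+e'')=h_A(x+e')+\gamma_\sigma(e''). \tag{19}$$

By (12) the vectors $v^\eta$ form a bounded subset of a fixed finite-dimensional space. Let $v$ be a limit point as $\eta\to0$. Given $e'$, apply Step 2 to a refinement on which $e'$ is a step function. For this refinement we also have $u_\eta(x+e')\to h_A(x+e')$. In the limit we obtain (1) for $h_A$, $v$ and $e'$.

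Since $v=0$ outside $\Omega_0$ and $0\le\gamma_\sigma\le\gamma_{t_0}$, formula (19) extends (1) to all $e\in S$. □

**Proof of Theorem 4.1.** Put $\tau=t_0/T$. We first treat the case $t=T$. Let $F=f\boxplus\gamma_{T-\sigma}$, so that

$$F\boxplus\gamma_\sigma=f\boxplus\gamma_T,\qquad F\boxplus\gamma_{T+\sigma}=f\boxplus\gamma_{2T}.$$

Since $\operatorname{dom}(f\boxplus\gamma_{2T})\ne\emptyset$, the function $F$ is real-valued. It is upper semicontinuous as an infimum of continuous functions. Define $h_A$ by (14) with this $F$. These functions form a decreasing net when the finite sets $A\subset S$ are ordered by inclusion.

We integrate (9) and (10), choosing $y$ and $r$ pointwise in the latter. For $x,b\in S$ this gives

$$\min_{a\in A}\big(F(a)+\gamma_{T+\sigma}(b-a)\big)-\gamma_T(b-x)\le h_A(x)\le\min_{a\in A}\big(F(a)+\gamma_\sigma(x-a)\big).$$

By continuity the left inequality holds for all $b\in E$. Hence

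$$(f\boxplus\gamma_{2T})(b)-\gamma_T(b-x)\le h_A(x)\le F(a)+\gamma_\sigma(x-a),\quad\forall b\in E,\ a\in A. \tag{20}$$

We consider only sets $A$ containing $0$. By (20), the functions $h_A$ are bounded on bounded subsets of $S$, uniformly in $A$. By Lemma 5.1(i), so are the vectors $v_A(x)$ of Lemma 5.6. By (1), the functions $h_A$ are then Lipschitz on bounded sets, uniformly in $A$. We extend them to $E$ by continuity. Now (20) holds for all $x\in E$, and (1) holds for $x\in S$ and $e\in E$.

Define

$$R_Tf=\inf_Ah_A=\lim_Ah_A.$$

An upper semicontinuous function has the same infimum over $S$ as over $E$. So (20) implies (2).

Fix $x\in E$ and a sequence $x_k\in S$ converging to $x$. For $A\subset A'$ and large $k,l$, Lemma 5.1(ii) gives

$$t_0\Delta\big(v_A(x_k),v_{A'}(x_l)\big)\le h_A(x)-h_{A'}(x)+B\big(\|x_k-x\|+\|x_l-x\|\big),$$

where $B$ does not depend on $A,A',k,l$. So the bounded net $v_A(x_k)$, indexed by $(A,k)$, is a Cauchy net. It converges in norm to some $v\in E$. Passing to the limit in (1), we see that $R_Tf$ is $t_0$-pinched.

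For arbitrary $t>0$ put $\lambda=(t/T)^{1-p}$ and $R_tf=\lambda R_T(f/\lambda)$. Since $\lambda\gamma_s=\gamma_{st/T}$, this function satisfies (2) and is $\tau t$-pinched. Lemma 3.1 gives the required inclusion. Each operation in the definition of $R_t$ preserves order and commutes with the addition of constants. □

**Proof of Theorem 4.2.** Both $f$ and $g$ are real-valued. Put $G=g\boxminus\gamma_t$. Then $G\boxplus\gamma_t=g$, and so

$$f\boxplus\gamma_t\le g\boxplus\gamma_t=G\boxplus\gamma_{2t}\le g.$$

As $f\in\mathcal{CWC}(\gamma_t)$, it follows that $\operatorname{dom}(G\boxplus\gamma_{2t})\neq\emptyset$. By (2),

$$f=f\boxplus\gamma_t\boxminus\gamma_t\le G\boxplus\gamma_{2t}\boxminus\gamma_t\le R_tG\le G\boxplus\gamma_t=g.$$

We take $h=R_tG$. □

**Proof of Theorem 4.3.** Since $\gamma(0)=0$, inequality (2) gives

$$f\boxplus\gamma_{2t}\le R_tf\le f. \tag{21}$$

(i) Convergence follows from (21) and Proposition 1.1(iii). Since $\gamma\ge0$, the three functions in (21) have the same infimum. So every minimizer of $f$ minimizes $R_tf$. If $x$ minimizes $R_tf$, then $(f\boxplus\gamma_{2t})(x)=\inf f\in\mathbb R$. So there are $y_k\to x$ with $f(y_k)\to\inf f$, and $x$ minimizes $f$ by lower semicontinuity.

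(ii) For every $\delta>0$ there is $\ell$ such that $|f(x)-f(y)|\le\delta+\ell\|x-y\|$ on $E$. Young's inequality gives $f\boxplus\gamma_{2t}\ge f-\delta-2t\ell^q/q$, and (21) applies. For Lipschitz $f$ we may take $\delta=0$.

(iii) Put $h=R_tf$ and $t'=\tau t$. The function $h-f$ is bounded, so Lemma 5.1(i) gives a bound $\|v(x)\|\le V$ on $E$. Hence $h$ is Lipschitz with constant $\ell=V^{p-1}$.

Let $m=(p-1)/(\tilde p-1)\ge1$. Choose $s>0$ so small that

$$m(V+1/t')^{m-1}\le t'/s,\qquad 2sV^m\le1,\qquad s^{1-\tilde p}\ge2\tilde p\,\ell.$$

Fix $x$ and $e$, and put

$$v=v(x),\qquad a=\|v\|,\qquad \tilde v=a^{m-1}v,\qquad d=\|s\tilde v+e\|-sa^m.$$

Since $sa^m\le t'a$, the triangle inequality gives $\|t'v+e\|\le t'a+d$. Therefore

$$h(x+e)-h(x)\le\int_0^d\Big(a+\frac z{t'}\Big)^{p-1}dz,$$

while

$$s\Big(\tilde\gamma\big(\tilde v+\tfrac es\big)-\tilde\gamma(\tilde v)\Big)=\int_0^d\Big(a^m+\frac zs\Big)^{\tilde p-1}dz.$$

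For $-sa^m\le z\le1$, the number $(a+z/t')^m$ lies between $a^m$ and $a^m+z/s$. So for $d\le1$ the first integral does not exceed the second. For $d>1$ we have $\|e\|\le2d$, and

$$h(x+e)-h(x)\le2\ell d\le s^{1-\tilde p}d^{\tilde p}/\tilde p,$$

which again does not exceed the second integral.

This proves the right inequality in (1) for $\tilde\gamma$, $s$ and $\tilde v$. The same argument for $h_-$ gives the left one. It remains to apply Proposition 1.1(i) to $\tilde\gamma$. □

**Proof of Corollary 4.4.** For $x\in X$ put

$$\psi_x(z)=f(x)+t\gamma(v_x)-\gamma_t(x+tv_x-z),\qquad \varphi_x(z)=f(x)-t\gamma(v_x)+\gamma_t(z-x+tv_x).$$

Both functions have value $f(x)$ and derivative $\gamma'(v_x)$ at $z=x$. Since $\gamma_t\boxplus\gamma_t=\gamma_{2t}$, condition (3) means that $\psi_x\le\varphi_y$ on $E$ for all $x,y\in X$.

A $t$-pinched extension lies between $\psi_x$ and $\varphi_y$, which proves necessity. For sufficiency, apply Theorem 4.2 to $\sup_x\psi_x\le\inf_y\varphi_y$. □

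**Proof of Corollary 4.5.** Let $h=R_{q\varepsilon/(2\ell^q)}f$ and $t=\tau q\varepsilon/(2\ell^q)$. Then $0\le f-h\le\varepsilon$, and $h$ is $t$-pinched. Put $u(0,\cdot)=h$, and for $0<s<t$ put $u(s,\cdot)=h\boxplus\gamma_s$ and $u(-s,\cdot)=h\boxminus\gamma_s$.

Let $y\in E$ and $v=v(y)$. Convolving the two bounds in (1), we get for $|s|<t$ and $x\in E$

$$h(y)+t\gamma(v)-\gamma_{t-s}(y+tv-x)\le u(s,x)\le h(y)-t\gamma(v)+\gamma_{t+s}(x-y+tv).$$

Both bounds are continuously differentiable solutions of the equation, and they coincide on the line $x=y+sv$. So on this line $u$ is Fréchet differentiable and satisfies the equation.

These lines cover the strip $|s|<t$. Indeed, for $0<s<t$ and $x\in E$, Proposition 1.1(ii) provides a minimizer $y$ of $h+\gamma_s(x-\cdot)$. Then $h'(y)=\gamma'((x-y)/s)$, that is, $x=y+sv(y)$. For $s<0$ the same argument applies to $h_-$. □
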